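# The Kernel Size Needed to Reparameterize Convolutional Lipschitz Networks as Equilibrium Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Havens et al. showed that several 1-Lipschitz architectures can be rewritten as Lipschitz-bounded equilibrium networks (LBEN) with the same weights and the same prescribed constant. For convolutional models, their construction needs a parameter whose kernel is as large as the image. We determine the worst-case cost of restricting that kernel to size $r\times r$ while keeping the weights.

Consider $N$ convex potential layers with $k\times k$ kernels normalized over all frequencies. Let $r$ be at least a constant multiple of $k$, and let the image side be at least $4r$. For $k\ge3$, the best prescribed constant is $\exp(\Theta(Nk^2/r^2))$ in the worst case, and three channels suffice for the lower bound. For depthwise layers with $k\ge5$, the exponent is $N(k/r)^6$, up to a factor $\log^6(r/k)$. Gershgorin-scaled layers lose nothing at $r=k$.

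The depthwise result rests on a new bound for sums of squares. For scalar trigonometric polynomials of fixed degree at least two in two variables, the worst-case error at level $r$ is $r^{-6}$ up to logarithms. The best previous upper bound we know is $O(r^{-4})$.

## 1 Introduction

A deep equilibrium model (DEQ) maps $x$ to $y$ through
$$z=\sigma(Wz+Ux+b_z),\qquad y=Gz+b_y .$$
The LBEN parameterization [15] makes this map $L$-Lipschitz by setting
$$W=I-\Lambda^{-1}\Big(\tfrac1{2L}\big(G^\top G+\Lambda UU^\top\Lambda\big)+V^\top V+S^\top-S+\epsilon I\Big),\tag{1}$$
where $\Lambda\succ0$ is diagonal and $V,S$ are free. Havens et al. [10] proved that convex potential layers (CPL) [11], SDP-based Lipschitz layers (SLL) [1] and other structures have this form with their original $L$. A trained model can therefore be converted and then fine-tuned as an LBEN.

For convolutions, they obtain $V$ as a matrix square root, which turns a $3\times3$ kernel into an image-sized one. They report that this prevents scaling to larger vision tasks, and suggest that it may be avoidable. There is room to try: one can choose another $\Lambda$, give $V$ more rows, or accept a slightly larger $L$.

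We determine how much these freedoms can achieve. The table gives the best $L$ when $V$ has an $r\times r$ kernel, in the worst case over $N$-layer networks with $k\times k$ kernels. Theorem 3.1 states the parameter ranges.

| Layers | $\log L$ | Kernel size needed for $L\le2$ on large images |
|---|---|---|
| SLL | $0$ | at most $k$ |
| Depthwise CPL | $N(k/r)^6$, up to logarithms | $kN^{1/6}$, up to logarithms |
| CPL with three or more channels | $\Theta(Nk^2/r^2)$ | $\Theta(k\sqrt N)$ |

For CPL, a fixed kernel size can thus shrink the certified radius exponentially in the depth. Preserving $L=1$ on $n\times n$ images can require $r>n/4$, so the kernel size in [10] is optimal up to a factor of four. The lower bounds concern reparameterizations that keep $(W,U,G)$, as in [10]. They do not cover a redesigned network with additional neurons.

**Additional Related Work.** LipKernel [13] parameterizes small kernels through a sufficient matrix inequality. We ask instead what any small-kernel certificate must lose on given weights. This is a quantitative Fejér–Riesz problem.

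In two variables, factorization without increasing the degree can fail [16]. Every nonnegative scalar trigonometric polynomial is still a sum of squares [18], but there are no general degree bounds [17]. Dritschel [7] studies the matrix case. The November 2018 version of that paper also asserts a uniform degree bound, which is incompatible with Lemma 3.5 below.

The kernel method of Fang and Fawzi [8] gives error $O(r^{-2})$ on the torus, and Bach and Rudi [2] asked whether this is optimal. For scalar polynomials, Zhao and Gan [19] recently proved $O(r^{-4})$, with a matching lower bound in four variables. This is the exponent suggested by the Fefferman–Phong decomposition [9]; see [3] for rates on other domains. We show that in two variables the scalar exponent is six, while the matrix exponent is two.

Our one-layer lower bound follows the known strategy of rescaling a form that is not a sum of squares (compare [16, 19]). The main new steps are the bivariate upper bound and the compounding of losses over depth.

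## 2 Background and Preliminaries

**Notation.** Images are indexed by $\mathbb Z_n^2$ and convolutions are circular. Layer kernels are real, centered and of odd size $k$. We identify a convolution with its symbol $K(\theta)=\sum_j\hat K(j)e^{ij\cdot\theta}$, and put $\|K\|=\sup_{\theta\in\mathbb R^2}\|K(\theta)\|_2$. The degree of a trigonometric polynomial is its largest degree in one variable. For an algebraic polynomial, $\|\cdot\|$ is the largest modulus of a coefficient. Constants $C$, and those implicit in $\lesssim$, are absolute unless stated otherwise.

Let $\Sigma_r$ be the cone of symbols $V^*V$, where $V$ has frequencies in an $r\times r$ box and any number of rows. Membership is equivalent to having a positive semidefinite Gram matrix. Hence $\Sigma_r$ is closed under averaging, and a member with real coefficients has a factor with real coefficients.

### 2.1 Residual Networks as LBEN

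A CPL network is
$$x_j=x_{j-1}-2K_jz_j,\qquad z_j=\sigma(K_j^\top x_{j-1}+b_j),\qquad \|K_j\|\le1,\qquad 1\le j\le N,$$
with $\sigma$ slope-restricted on $[0,1]$. We call it *depthwise* if every symbol $K_j^*K_j$ is diagonal.

The DEQ in [10, Section 3.3] has state $z=(z_0,\dots,z_N)$ with $z_0=x_0$. Regard $x_j=z_0-2\sum_{1\le i\le j}K_iz_i$ as a linear function of $z$. Then
$$(Wz)_0=0,\qquad (Wz)_j=K_j^\top x_{j-1},\qquad U^\top z=z_0,\qquad Gz=x_N.$$
In (1), $S$ accounts for the skew-symmetric part, and $\epsilon I$ can be absorbed into $V^\top V$. So (1) is solvable exactly when $2\|Vz\|^2$ equals
$$q(z)=\big\langle z_0,(2\Lambda_0-\Lambda_0^2/L)z_0\big\rangle-\frac{\|x_N\|^2}{L}+2\sum_{j=1}^N\big\langle\Lambda_jz_j,\;z_j-K_j^\top x_{j-1}\big\rangle.\tag{2}$$

**Definition 2.1.** A quadratic form is *$r$-local* if it is a sum of squares of linear forms, each supported on an $r\times r$ window of pixels across all channels and layers. Let $L_r$ be the infimum of the $L$ for which some diagonal $\Lambda\succ0$ makes (2) $r$-local.

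This allows every convolutional $V$ of size $r$, with any number of output channels. It also allows $V$ and $\Lambda$ to vary across pixels.

### 2.2 Classical Facts

**Proposition 2.2** ([5, 12]). *The Choi matrix and the Motzkin form,*
$$\Phi_1(v)=2\operatorname{diag}(v_1^2+v_2^2,\;v_2^2+v_3^2,\;v_3^2+v_1^2)-vv^\top,$$
$$\Phi_3(v)=v_1^4v_2^2+v_1^2v_2^4+v_3^6-3v_1^2v_2^2v_3^2,$$
*are positive semidefinite on $\mathbb R^3$. For $d\in\{1,3\}$, $\Phi_d(v_1,v_2,1)$ is not $Q^*Q$ for any polynomial matrix $Q$.*

**Proposition 2.3** ([6]). *A real symmetric polynomial matrix in one variable that is positive semidefinite on $\mathbb R$ equals $Q^\top Q$ for a real polynomial matrix $Q$.*

## 3 Network Reparameterizations with Small Kernels

**Theorem 3.1.** *There are absolute constants $c_0,C>0$ such that the following hold for all $N\ge1$, odd $k$, $r\ge Ck$ and $n\ge4r$.*

1. *Every CPL network has $\log L_r\le CN(k/r)^2$. If $k\ge3$, some three-channel CPL network has $\log L_r\ge c_0N(k/r)^2$.*
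2. *Every depthwise CPL network has $\log L_r\le CN(k/r)^6\log^6(r/k)$. If $k\ge5$, some one-channel CPL network has $\log L_r\ge c_0N(k/r)^6$.*

The hard networks depend on $r$. Each admits $L=1$ with an unrestricted $V$, by [10, Theorem 3.5]. Taking $r=\lfloor n/4\rfloor$ gives the claim about exact preservation in the introduction.

### 3.1 Warm-up: SLL Needs No Large Kernel

An SLL layer is $x_j=x_{j-1}-2K_jT_j^{-1}z_j$. Here $T_j=\operatorname{diag}(\sum_l|H_{il}|w_l/w_i)$, with $H=K_j^\top K_j$ and weights $w_i>0$.

**Proposition 3.2.** *Every SLL network has a $k$-local reparameterization with $L=1$ and at most two nonzero entries in each row of $V$.*

*Proof.* With $L=1$, $\Lambda_0=I$ and $\Lambda_j=2T_j^{-1}$, the form (2) equals $4\sum_jz_j^\top T_j^{-1}(T_j-K_j^\top K_j)T_j^{-1}z_j$, as in [10]. The standard factorization of a scaled diagonally dominant matrix [4] is
$$u^\top(T_j-H)u=\sum_{i<l}|H_{il}|\Big(\sqrt{w_l/w_i}\,u_i-\operatorname{sgn}(H_{il})\sqrt{w_i/w_l}\,u_l\Big)^2 .$$
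If $H_{il}\neq0$, then $i$ and $l$ lie in a common $k\times k$ window. ∎

The same factorization shows that $I$ is an interior point of $\Sigma_r$ among self-adjoint real convolutions of degree less than $r$.

### 3.2 Upper Bounds for CPL

The first lemma is the kernel method of [8, 2], with constants independent of the number of channels.

**Lemma 3.3.** *If $H\succeq0$ has degree at most $k$ and $r\ge Ck$, then $H+C(k/r)^2\|H\|I\in\Sigma_r$.*

*Proof.* Take an even Jackson kernel $J\in\Sigma_r$ with $\int J=1$ and $\int|\theta|^2J\lesssim r^{-2}$. The operator $\mathcal JH=J*H$ maps positive semidefinite symbols into $\Sigma_r$. On Hermitian symbols of degree at most $k$, Taylor's formula and Bernstein's inequality give $\|\mathcal J-\mathrm{id}\|\lesssim(k/r)^2$. For $r\ge Ck$, the same bound holds for $\mathcal J^{-1}$. Hence $\mathcal J^{-1}H+\eta I\succeq0$ for some $\eta\lesssim(k/r)^2\|H\|$. Now apply $\mathcal J$. ∎

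**Lemma 3.4.** *If $r\ge k$, $\eta\ge0$ and $(1+\eta)I-K_j^*K_j\in\Sigma_r$ for all $j$, then $L_r\le(1+2\eta)^N$.*

*Proof.* Put $\beta=1+2\eta$. Expanding both sides verifies
$$\beta^2\|x\|^2-\|x-2Kz\|^2+4\beta\langle z,z-K^\top x\rangle
=4\eta(1+\eta)\Big\|x-\frac{Kz}{1+\eta}\Big\|^2+4\beta\Big(\|z\|^2-\frac{\|Kz\|^2}{1+\eta}\Big).$$
At $(x,z,K)=(x_{j-1},z_j,K_j)$, the right side is $r$-local. Multiply by $\beta^{N-2j}$ and sum over $j$. The result is (2) with $L=\beta^N$, $\Lambda_0=LI$ and $\Lambda_j=2\beta^{N-2j+1}I$. ∎

Applying Lemma 3.3 to $I-K_j^*K_j$ proves the first upper bound of Theorem 3.1. Applying Theorem 4.1 below to its diagonal entries proves the second.

### 3.3 A Layer with No Small Certificate

For $0<\delta\le1$, put $v=(\tan\frac{\theta_1}2,\tan\frac{\theta_2}2,\delta)$ and $\chi=\cos\frac{\theta_1}2\cos\frac{\theta_2}2$. With $E=\operatorname{diag}(1,1,i)$, define
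$$P=c_1\chi^2E^*\Phi_1(v)E\quad(d=1),\qquad\qquad P=c_1\chi^4\Phi_3(v)\quad(d=3).$$
These are trigonometric polynomials of degrees one and two. Since $P(-\theta)=\overline{P(\theta)}$, they are real convolutions of sizes $3\times3$ and $5\times5$. Choose the absolute constant $c_1>0$ so that $0\preceq P\preceq I$, and set
$$K=I-P,\qquad B=I-2K^2 .$$
Then $\|K\|\le1$ and $I-B^2=4(I-P)^2(2I-P)P$.

**Lemma 3.5.** *There is an absolute $t>0$ such that, for every integer $R\ge1$ and $\delta=t/R$,*
$$H+t\delta^{2d}I\notin\Sigma_R\qquad\text{for }H\in\{P,\;I-B^2\}.$$

*Proof.* For $v\in\mathbb R^2$, the matrix $\delta^{-2d}H(2\delta v)$ has norm $O((1+|v|)^{2d})$. As $\delta\to0$, it converges locally uniformly to a positive multiple of $\Phi_d(v,1)$, up to conjugation by $E$.

Suppose that $H+t\delta^{2d}I=V^*V$ along a sequence $t\to0$. Put $\tilde V(v)=\delta^{-d}V(2\delta v)$. Then $\|\tilde V(v)\|_2\lesssim(1+|v|)^d$, and we may assume that its frequencies lie in $[-2t,2t]^2$.

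Fix a Schwartz function $\psi$ whose Fourier transform is $1$ on $[-2,2]^2$. Differentiating $\tilde V=\tilde V*t^2\psi(t\,\cdot)$ gives, for $|\alpha|=d+1$ and $|v|\le1$,
$$\|\partial^\alpha\tilde V(v)\|_2\lesssim t^{d+1}\int(2+|w|/t)^d\,|\partial^\alpha\psi(w)|\,dw\lesssim t .$$
So $\tilde V$ is within $O(t)$ of its degree-$d$ Taylor polynomial $Q$ on the unit ball. The cone of matrices $Q^*Q$ with $\deg Q\le d$ is closed, since a bound on the ball bounds the Gram matrix. The limit therefore contradicts Proposition 2.2. ∎

Larger kernels are handled by dilation. If $H(h\theta)\in\Sigma_R$ for an integer $h\ge1$, then $H\in\Sigma_{\lceil R/h\rceil}$. To see this, split the factor into frequency classes modulo $h$ and average over shifts of $\theta$ by $(2\pi/h)\mathbb Z^2$.

Take the largest $h$ for which $K(h\theta)$ has size at most $k$. For every $R\ge k$, we obtain a self-adjoint kernel, again called $K$, with $\|K\|\le1$ and
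$$(1+\eta)I-B^2\notin\Sigma_R,\qquad B=I-2K^2,\qquad \eta\asymp(k/R)^{2d}.\tag{3}$$

### 3.4 Compounding the Loss over Depth

A certificate may couple different layers, so one-layer losses need not multiply. We force them to multiply by inserting suitable $1\times1$ layers.

*Proof of the lower bounds in Theorem 3.1.* Use (3) with $R=2r$. Since $I$ is interior to $\Sigma_R$, separation gives a linear functional $\ell$ with
$$\ell\ge0\text{ on }\Sigma_R,\qquad \ell(I)=1,\qquad \gamma:=\ell(B^2)\ge1+\eta .$$
On constant real symmetric matrices $D$, write $\ell(BDB)-\gamma\ell(D)=\operatorname{tr}(DZ)$ with $Z$ symmetric. Then $\operatorname{tr}Z=0$. So $O^\top ZO$ has zero diagonal for some orthogonal $O$: choose a unit vector with $u^\top Zu=0$ and induct on its orthogonal complement. Consequently
$$\ell(BDB)=\gamma\,\ell(D)\quad\text{whenever }O^\top DO\text{ is diagonal}.\tag{4}$$
Let $K_j=K$ for odd $j$ and $K_j=O$ for even $j$.

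Suppose that (2) is $r$-local. Adding $\|(LI-\Lambda_0)z_0\|^2/L$ replaces its first term by $L\|z_0\|^2$. The form is now affine in $\Lambda$. Averaging over translations lets us assume that each $\Lambda_j$ is constant across pixels.

Let $m=\lfloor N/2\rfloor$. For free images $\xi_0,\dots,\xi_m$, substitute
$$z_0=\xi_0,\qquad z_{2i+1}=K\xi_i,\qquad z_{2i+2}=\tfrac12O^\top(B\xi_i-\xi_{i+1}).$$
Then $x_{2i}=\xi_i$ and $x_{2i+1}=B\xi_i$. With $D_0=LI$ and $D_i=\frac12O\Lambda_{2i}O^\top$ for $i\ge1$, the form becomes
$$\sum_{i=0}^{m-1}\big\langle\xi_i,(D_i-BD_{i+1}B)\xi_i\big\rangle+\big\langle\xi_m,(D_m-B^{2(N-2m)}/L)\xi_m\big\rangle .$$
The substitution enlarges windows by at most $2k-2$, so this form is $R$-local. Setting all but one $\xi_i$ to zero shows that each summand is $R$-local.

Average each resulting factorization over translations. Since $n\ge2R$, no two frequencies involved coincide modulo $n$, so each summand's symbol lies in $\Sigma_R$. Applying $\ell$ and (4) gives
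$$L=\ell(D_0)\ge\gamma^m\ell(D_m)\ge\gamma^{N-m}/L .$$
Hence $\log L\ge\frac N4\log(1+\eta)\gtrsim N(k/r)^{2d}$. ∎

## 4 Sums of Squares in Two Variables

**Theorem 4.1.** *Let $r\ge Ck$. Every nonnegative scalar trigonometric polynomial $p$ in two variables, of degree at most $k$, satisfies*
$$p+C\|p\|(k/r)^6\log^6(r/k)\in\Sigma_r .$$
*For $k\ge2$, some such $p$, depending on $r$, has $\|p\|\le1$ and $p+c_0(k/r)^6\notin\Sigma_r$.*

The second statement is Lemma 3.5 with $H=P$ and $d=3$, followed by dilation.

Hilbert's theorem that nonnegative bivariate quartics are sums of squares suggests why the exponent can exceed four. It does not give exponent six, because the fifth-order Taylor terms are larger than the permitted error. The following statement handles those terms and is proved in the appendix.

**Proposition 4.2.** *There are absolute constants $c_2,C>0$ with the following property. Let $T$ be a real polynomial of degree at most five with $T(v)+|v|^6\ge0$ on $\mathbb R^2$. For every integer $D\ge1$, some sum of squares $Q$ of degree at most $CD$ satisfies*
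$$|T-Q|\le C+C\|T\|2^{-D}\qquad\text{on }|v|\le c_2 .$$

*Proof of the upper bound in Theorem 4.1.* Assume $\|p\|=1$. Put $\varrho=r/k$, $D=\lceil C_1\log\varrho\rceil$ and $\delta=C_2D/r$. We choose $C_1$ large, then $C_2$ large, and then assume that $\varrho$ is large. Thus $1/\varrho\le k\delta\le1$.

*Local approximation.* Fix a center $\phi$ and use the coordinates $u_i=\sin(\theta_i-\phi_i)$. By Bernstein's inequality, the derivatives of $p$ in $u$ of order $j\le6$ are $O(k^j)$ on $|u|\le\frac12$. Its degree-five Taylor polynomial $\tilde T$ therefore satisfies $\tilde T+Ck^6|u|^6\ge0$ there. The same inequality holds for $|u|\ge\frac12$, by the coefficient bounds.

Apply Proposition 4.2 to $T(v)=\tilde T(\delta v)/(C(k\delta)^6)$, which has $\|T\|\lesssim\varrho^6$. For $C_1$ large, we get $Q_\phi\in\Sigma_{D+1}$ and an absolute $c_3>0$ with
$$|p-Q_\phi|\lesssim(k\delta)^6\quad\text{if }|\theta-\phi|\le c_3\delta,\qquad\qquad Q_\phi\lesssim(C|\theta-\phi|/\delta)^D\quad\text{otherwise}.$$
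The second bound is Chebyshev's growth inequality along lines in $u$. After halving $c_3$, we may take $Q_\phi$ piecewise constant in $\phi$.

*Gluing.* Let $m=\lfloor r/D\rfloor$, and let $J$ be the probability density proportional to
$$\prod_{i=1}^2\Big(\frac{\sin(m\theta_i/2)}{m\sin(\theta_i/2)}\Big)^{2D}.$$
On $[-\pi,\pi]^2$ we have $J(\theta)\lesssim m^2D\,(C/(m|\theta|))^{2D}$. The average $Q(\theta)=\int J(\theta-\phi)Q_\phi(\theta)\,d\phi$ lies in $\Sigma_{r+1}$.

The region $|\theta-\phi|>c_3\delta$ contributes at most $C(m\delta)^2\big(C/(m\delta)^2\big)^D$ to $|p-Q|$. Since $m\delta\ge C_2/2$, this is at most $2^{-D}\le\varrho^{-6}$ for large $C_2$. Hence $e:=\|p-Q\|\lesssim(k\delta)^6$.

Finally, $p-Q+e$ is nonnegative, has degree at most $r$, and is bounded by $2e$. Lemma 3.3 gives $p-Q+Ce\in\Sigma_{Cr}$. Add $Q$ and rescale $r$ by a constant. ∎

## 5 Conclusion

The image-sized kernel in the convolutional LBEN conversion can be avoided for SLL. For CPL with unchanged weights, it is necessary in the worst case, up to a constant factor. If a constant loss in $L$ is acceptable, the required size grows like $\sqrt N$ for general convolutions and like $N^{1/6}$, up to logarithms, for depthwise ones.

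Our constants come partly from compactness, and we make no claim about the loss on typical trained networks. Whether the logarithm in Theorem 4.1 can be removed remains open.

## A Gram Matrices for a Family of Quartics

Notation in the appendices is independent of the network notation. Put $Y=(y^2,y,1)^\top$. Call a symmetric matrix function $\Gamma(x)$ on a disc *admissible* if it is holomorphic, and is real and positive semidefinite at real points.

As in [14], we view a bivariate polynomial as a quartic in $y$. Its Gram matrix has one free parameter, which we select by Chebyshev alternation and a count of zeros.

**Lemma A.1.** *There is an absolute constant $\Omega>1$ with the following property. Let $a,b,c$ be real polynomials in $x$ of degrees at most $3,4,5$, with $\max(\|a\|,\|b\|,\|c\|)=1$. Put*
$$F=(y^2+a)^2+2by+c,\qquad \mathcal R(x,s)=2s^3-4as^2-2cs+b^2,\qquad \kappa=|a_3|+|b_4|+|c_5|,$$
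*where subscripts denote coefficients. Assume that $F>0$ on $[-2,2]\times\mathbb R$ and that the discriminant $\mathcal D(x)$ of $\mathcal R$ is not identically zero. Assume also that no nonzero member of*
$$a,\quad b,\quad c,\quad a^3-b^2,\quad a^2-c,\quad b^4-c^3,\quad\mathcal D\tag{5}$$
*vanishes in the complex annulus $1/\Omega\le|x|\le\Omega$.*

*Then $F+e=Y^\top\Gamma(x)Y$ for a constant $0\le e\le\Omega\kappa^2$ and an admissible $\Gamma$ bounded by $\Omega$ on $|x|<\frac12$.*

*Proof.* Suppose there is a counterexample for each integer $\Omega=\nu\ge2$. We pass to subsequences freely, and implicit constants are independent of $\nu$. It suffices to find representations with $e=O(\kappa^2)$ and $\Gamma=O(1)$.

**Step 1: the free parameter.** For every $s$,
$$F=(y^2+a-s)^2+\begin{pmatrix}y\\1\end{pmatrix}^{\!\top}M\begin{pmatrix}y\\1\end{pmatrix},\qquad M=\begin{pmatrix}2s&b\\b&c+2as-s^2\end{pmatrix},\qquad\det M=-\mathcal R .$$
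A strictly positive monic univariate quartic has a positive definite Gram matrix. Taking a Schur complement shows that, for each $x\in[-2,2]$, some $s>0$ has $M\succ0$.

Since $\mathcal R(x,0)\ge0$, the cubic has real roots $s_1\le0\le s_2<s_3$. Moreover $M\succeq0$ for $s\in[s_2,s_3]$. So it is enough to find a bounded holomorphic $s(x)$ with values in this interval at real points.

If $\kappa\not\to0$, take $s=1$ and a large constant $e$. We therefore assume $\kappa\to0$.

**Step 2: the limit.** By Hurwitz's theorem, every nonzero limit of scalar multiples of a polynomial in (5) is a monomial. So the nonzero limits of $a,b,c$ are monomials of degrees $\omega,\frac32\omega,2\omega$, respectively, for a common $\omega\le2$.

The number $\omega$ is an integer. This is clear if $a$ has a nonzero limit. Otherwise, positivity of $F$ forces the limit of $c$ to be nonzero and nonnegative. Thus
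$$\mathcal R\to2\prod_{i=1}^3(s-\gamma_ix^\omega),\qquad\gamma_1\le0\le\gamma_2\le\gamma_3,\qquad\gamma_1<\gamma_3 .$$

Suppose that $\gamma_1=\gamma_2$. Then $a\to x^\omega$ and $\varepsilon:=\|b\|+\|c\|\to0$, with $\varepsilon>0$ because $\mathcal D\not\equiv0$. If $\omega=0$, the choice $s=1$ works. If $\omega=1$, replacing $x$ by $-x$ gives $\gamma_1<\gamma_2=\gamma_3$. Four cases remain:

- (I) $\gamma_1<\gamma_2=\gamma_3$.
- (II) $\gamma_1<\gamma_2<\gamma_3$.
- (III) $a\to x^2$, $\varepsilon\to0$ and $\kappa=o(\varepsilon)$.
- (IV) $a\to x^2$ and $\varepsilon=O(\kappa)$.

**Step 3: candidates in cases (I)–(III).** Let $\mathcal A=\{\frac12<|x|<4\}$. In (I) and (II), $\mathcal R$ has a holomorphic root $u\to\gamma_1x^\omega$ on $\mathcal A$. In (II), let $v\to\gamma_2x^\omega$ be the next root, and set $\varepsilon=1$.

In (III), $(b,c)/\varepsilon$ converges to a nonzero pair $(\tilde b,\tilde c)$. Its entries are zero or monomials, of degrees at most $3$ and $4$. Also
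$$\varepsilon^{-2}\mathcal R(x,\varepsilon t)\to-4x^2t^2-2\tilde ct+\tilde b^2,\qquad \varepsilon^{-2}\mathcal D\to\text{const}\cdot x^4(\tilde c^2+4x^2\tilde b^2).$$
The last polynomial is nonzero, so it is a monomial. Hence $\mathcal R$ has holomorphic roots $u,v$ on $\mathcal A$ with $u/\varepsilon\to t_1x^j$ and $v/\varepsilon\to t_2x^j$, where $t_1<t_2$ and $j\le2$.

In all three cases, factor
$$\mathcal R=2(s-u)\big((s-\mu)^2-\Delta\big)\qquad\text{on }\mathcal A.$$
After division by a real constant, $\Delta$ converges to a monomial $x^n$, $n\in\mathbb Z$. In (II) and (III) this is immediate, with $n=2\omega$. In (I) it follows from $\mathcal D=\text{const}\cdot\Delta\,((u-\mu)^2-\Delta)^2$.

Splitting the Laurent series of the logarithm gives $\Delta=e^{2A}E$. Here $A\to0$ is holomorphic on $|x|<4$. The function $E$ is holomorphic and zero-free on $|x|>\frac12$, with exact order $n$ at infinity. Both are real at real points.

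Put $m=\omega$ in (II) and (III), and fix an integer $m>\max(n/2,\omega)$ in (I). Write $[\cdot]_+$ for the part of a Laurent series with nonnegative exponents. Our candidates are
$$s=e^A\big([\mu e^{-A}]_++p\big),\qquad p\text{ a real polynomial},\quad\deg p\le m .$$
For each candidate, $\varphi=(s-\mu)e^{-A}$ extends holomorphically to $|x|>\frac12$ and is $O(|x|^m)$ at infinity.

Let $\vartheta=1$ in (I), and $\vartheta=(s_2(1)-s_1(1))/\nu$ otherwise. Choose a candidate minimizing $w\ge0$ subject to
$$s_2-\vartheta w\le s\le s_3+w\qquad\text{on }[-1,1].\tag{6}$$
Taking $p$ to be a large constant shows that $w=O(1)$. So a minimizer exists and is $O(1)$ on $|x|\le3$. If $w=0$, Step 1 finishes the proof.

**Step 4: $w>0$ is impossible.** Suppose $w>0$. There are points $x_0<\dots<x_{m+1}$ at which the two constraints in (6) are alternately tight. Otherwise some polynomial of degree at most $m$ would be positive where the lower constraint is tight and negative where the upper one is. Adding a small multiple of it to $p$ would decrease $w$.

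Between consecutive points, $s$ crosses both $s_2$ and $s_3$. So $\mathcal R(x,s(x))$ has at least $2m+2$ distinct zeros in $(x_0,x_{m+1})$. It is not identically zero, since $s>s_3$ somewhere.

We claim that a scalar multiple of $s-u$ converges on $\mathcal A$ to a nonzero Laurent polynomial of degree at most $\omega$.

- In (I), the candidate with $p=0$ tends to the middle root $\gamma_2x^\omega$, so $w\to0$. Then (6) on $[0,1]$ forces $p\to0$ for the minimizer. Thus $s-u\to(\gamma_2-\gamma_1)x^\omega$.
- In (II) and (III), $(\mu-v)e^{-A}$ is a square root of $E$. So $s=e^A([ve^{-A}]_++p')$ with $\deg p'\le\omega$. Hence $(s-u)/(\varepsilon+\|p'\|)$ converges to a Laurent polynomial of degree at most $\omega$. The limit is nonzero if $\|p'\|/\varepsilon\to\infty$. Otherwise it is nonzero because $s(1)-u(1)\ge(1-w/\nu)(s_2(1)-s_1(1))\gtrsim\varepsilon$.

We can therefore choose $\rho\in(1,2)$ such that, on $|x|=\rho$, the function $\mathcal R(x,s(x))$ has no zero and $s-u$ has winding number at most $\omega$. The function $\varphi^2-E$ is holomorphic outside this circle and is $O(|x|^{2m})$, so its winding number is at most $2m$. The argument principle gives
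$$2m+2\le\#\{\text{zeros of }\mathcal R(x,s(x))\text{ in }|x|<\rho\}\le2m+\omega .$$
Hence $\omega=2$ and equality holds throughout. There are no further real zeros, so the signs of $s-s_3$ at $-\rho$ and $\rho$ have ratio $(-1)^{m+1}$.

Equality also means that $\varphi^2-E$ has no zero on $|x|\ge\rho$ and has exact order $2m$ at infinity. Since $\omega=2$, we have $u\ne s_3$ at $\pm\rho$. At both points, therefore, $E>0$ and $s-s_3=e^A(\varphi-\sqrt E)$, with the positive square root.

The function $\varphi-\sqrt E$ keeps its sign along each of the two real rays. It is asymptotic to the same nonzero multiple of $x^m$ on both. In (I) this holds because $2m>n$. In (II) and (III) it holds because $m=2$ and $n=4$. So the sign ratio is $(-1)^m$, a contradiction.

**Step 5: case (IV).** After an affine change of $x$ tending to the identity,
$$F=(x^2+y^2-e_0)^2+h,\qquad e_0\to0 .$$
Here $h$ has coefficients $O(\kappa)$, total degree at most six, and degree at most two in $y$.

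Fix $\rho\in(0,1]$ and put $g=g_\rho=x^2+y^2-\rho^2$. On the circle $g=0$, $F$ is a nonnegative trigonometric polynomial in the angle $\phi$. Its $j$-th Fourier coefficient is $O(\kappa\rho^j)$ for $j\ge1$. Repeatedly subtract the minimum and divide out the resulting zero. This gives
$$F=\sum_{i=0}^6d_i\prod_{l=1}^i\big(1-\cos(\phi-\phi_l)\big),\qquad d_i\ge0.$$
Comparing Fourier coefficients from the top down gives $d_i=O(\kappa\rho^i)$ for $i\ge1$.

The $i$-th product is a sum of two squares of real trigonometric polynomials of degree at most $\lceil i/2\rceil$. Each has the form $\alpha(x/\rho)+(y/\rho)\beta(x/\rho)$, with bounded coefficients and $\deg\beta<\lceil i/2\rceil$. So $F$ agrees on the circle with a sum of squares $Q$ of degree at most two in $y$. The coefficients of $Q$ are $O(1+\kappa/\rho)$. Those of $x^jy^2$ are $O(\kappa/\rho)$, and that of $xy^2$ is $O(\kappa)$.

Dividing $F-Q$ by $g$ gives
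$$F=g^2+g\,(\lambda_\rho+\zeta(x))+Q,$$
where $\lambda_\rho=2(\rho^2-e_0)+O(\kappa/\rho)$ and $|\zeta(x)|\le C_0\kappa+C_0(\kappa/\rho)x^2$ on $[-1,1]$. Now use
$$g^2+g\zeta=\tfrac12g^2+\tfrac12(g+\zeta)^2-\tfrac12\zeta^2,\qquad 2g^2+2\rho^4-x^4=(g-\rho^2)^2+2x^2y^2+y^4,$$
together with $\frac12\zeta^2\le C_0^2\kappa^2+C_0^2(\kappa/\rho)^2x^4$. For every $\rho\in[\rho_0,1]$, where $\rho_0=2C_0\kappa$, they show that
$$F+3C_0^2\kappa^2-\lambda_\rho g_\rho=Y^\top\Gamma_\rho(x)Y.\tag{7}$$
Here $\Gamma_\rho$ is a polynomial matrix with bounded degree and coefficients, positive semidefinite on $[-1,1]$. Also $\lambda_\rho=O(1)$.

If $\lambda_{\rho_0}\ge0$, then $\lambda_{\rho_0}g_{\rho_0}$ is a sum of squares minus $O(\kappa^2)$, and we are done. Otherwise, since $\lambda_1>0$, there are $\rho,\rho'\in[\rho_0,1]$ with $|\rho^2-\rho'^2|\le\kappa^2$ and $\lambda_\rho<0\le\lambda_{\rho'}$. A convex combination of the two identities (7) cancels the multiples of $x^2+y^2$ and leaves a constant $O(\kappa^2)$. ∎

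## B Proof of Proposition 4.2

Suppose that $T_\nu$ is a counterexample with constants $c_2=1/\nu$ and $C=\nu$. We find constants that work along a subsequence, for all $D$.

If $\|T_\nu\|$ is bounded, take $Q=0$. Otherwise let $\tau=1/\|T\|\to0$ and $f=\tau T\to f_\infty\ne0$. Evaluating $f+\tau|v|^6\ge0$ at $\pm v$ with $|v|=\tau^{-1/2}$ shows that the quintic part of $f$ is $O(\sqrt\tau)$. So $f_\infty$ is nonnegative, of degree $0$, $2$ or $4$.

We claim that, after a rotation and on a fixed neighborhood of the origin,
$$f=\Theta(x,y)\,\tilde Y^\top\Gamma(x)\tilde Y+O(\tau).\tag{8}$$
Here $\Theta^{\pm1}$ are bounded and holomorphic on a fixed bidisc, and $\Theta>0$ at real points. The matrix $\Gamma$ is bounded and admissible on a fixed disc. The vector $\tilde Y$ is $Y$ evaluated at $y+p(x)$, for a polynomial $p$ of degree at most two with bounded coefficients.

**Degree at most two.** Rotate so that $f_\infty(0,y)$ vanishes to order $0$ or $2$ at the origin. Weierstrass preparation on a fixed bidisc writes $f+\tau|v|^6$ as such a $\Theta$ times a monic polynomial in $y$ of that degree. The bounds are uniform because $f+\tau|v|^6\to f_\infty$. For real $x$, the monic factor is nonnegative for all real $y$, since all its roots lie in the disc. Its Gram matrix gives (8).

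**Degree four.** Rotate so that $f_\infty$ has a positive $y^4$ coefficient. Choose a linear form $\ell=O(\sqrt\tau)$ that removes the terms $y^5$ and $xy^4$ from $(1-\ell)f$. Discard the terms of degree six and normalize the $y^4$ coefficient. Then substitute $y\mapsto y-p(x)$ to remove the $y^3$ term. The $x^2$ coefficient of $p$ is $O(\sqrt\tau)$.

In the result, coefficients of total degree $j\ge4$ are $O(\tau^{(j-4)/2})$. Changing terms of degree at least six by amounts of this order, we obtain
$$F_0=(y^2+a)^2+2by+c,\qquad\deg a\le3,\quad\deg b\le4,\quad\deg c\le5,\quad a_3=O(\sqrt\tau).$$
The changes are $O(\tau)$ on bounded sets. Moreover
$$F_0\ge-O(\tau)(1+|v|)^6\tag{9}$$
for $|v|$ up to a small constant multiple of $\tau^{-1/2}$.

Add a constant of order $\tau$ to $c$, so that $F_0\ge\tau$ on $[-2,2]\times\mathbb R$. The discriminant is a cubic in that constant, so we can also ensure $\mathcal D\not\equiv0$.

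The nonzero polynomials in (5) have boundedly many zeros. By pigeonhole, some $R\le1$, bounded below by an absolute constant, leaves the annulus $R/\Omega\le|x|\le R\Omega$ free of them. Put
$$F(x,y)=\eta^{-4}F_0(Rx,\eta y),$$
with $\eta>0$ chosen to meet the normalization in Lemma A.1. The scaling in $y$ multiplies each polynomial in (5) by a constant, so the lemma applies to $F$. Also $\tau\lesssim\eta^4\lesssim1$.

Let $\tau'=\tau/\eta^4$. The rescaled $a_3$ is $O(\sqrt{\tau'})$, so the sextic term of $F$ is $O(\tau')$. By (9), $F\ge-O(\tau')(1+|v|)^6$ up to a radius of order $1/\sqrt{\tau'}$. Evaluating at opposite points of that radius bounds the quintic part of $F$ by $O(\sqrt{\tau'})$. If the radius is below one, this bound is trivial.

Thus $\kappa^2=O(\tau')$. Lemma A.1 represents $F$ up to $O(\tau')$, and hence $F_0$ up to $O(\tau)$. Undoing the scaling multiplies $\Gamma(x/R)$ on both sides by the bounded matrix $\operatorname{diag}(1,\eta,\eta^2)$. This proves (8), with $\Theta$ a constant multiple of $(1-\ell)^{-1}$.

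**Truncation.** Suppose $\|\Gamma(x)\|_2\le M_0$ on $|x|<2\rho$, and let $\Gamma_D$ be its Taylor polynomial of degree $2D-1$. Cauchy's estimates, applied separately for $|x|\le\rho$ and $|x|\ge\rho$, give
$$\Gamma_D(x)+2M_0(x/\rho)^{2D}I\succeq0\qquad\text{for all real }x.$$
By Proposition 2.3, this matrix has a polynomial factor. It differs from $\Gamma$ by $O(2^{-D})$ on $|x|\le\rho/2$.

Substitute it for $\Gamma$ in (8), and replace $\Theta$ by the square of the degree-$D$ Taylor polynomial of $\sqrt\Theta$. We obtain a sum of squares of degree $O(D)$ within $O(\tau+2^{-D})$ of $f$ on a fixed ball. Multiplying by $\|T\|=1/\tau$ contradicts the choice of $T_\nu$. ∎
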